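\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Exp}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\Prob}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\VT}{V_{\mathrm T}}
\newcommand{\Ve}{V_{\mathrm e}}
\newcommand{\Vi}{V_{\mathrm i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cK}{\mathcal K}
\newcommand{\cB}{\mathcal B}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}

\begin{document}

\begin{flushleft}
{\Large\bf Spontaneous emergence of weak synchrony in fully connected conductance-based networks with logarithmically small synapses}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}

Weak synchrony among synaptic inputs can explain the size, covariability and skewness of cortical voltage fluctuations. Exact theories for conductance-based neurons prescribe this synchrony, and leave open whether a recurrent network can generate it. We prove that it can. We consider $N$ fully connected excitatory and inhibitory integrate-and-fire neurons with instantaneous conductance-based synapses, whose spikes are delivered one at a time. The neurons receive independent Gaussian noise. The weights and the noise variance are of order $1/\log N$, inhibition dominates, firing is fluctuation-driven, and the weights satisfy a non-arithmetic condition. As $N\to\infty$, on bounded time intervals, the asynchronous state persists if an explicit exponent is above one and is destroyed at once if it is below one. If the exponent is below one in every state where firing can occur, the network converges to a random jump process whose synchronous events have power-law sizes. The empirical spiking correlation is then of order $\log N/N$, yet the limiting voltage has positive stationary variance. At weak drive, its moments agree to leading order with those predicted for prescribed Poisson synchrony.

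\section*{Author summary}

A neuron that sums many small, independent conductance inputs should have a nearly constant voltage. Cortical neurons do not, which suggests that their inputs arrive in groups. Where do these groups come from? We analyze an idealized, fully connected network with instantaneous synapses, in which no fluctuating input is shared and no synapse is large. Only the few most depolarized neurons are close to firing. A chance run of excitatory spikes recruits exponentially many of them before inhibition catches up. We identify the condition under which such runs take over the activity of a large network. They then produce irregular events that involve a vanishing fraction of the neurons but move the voltage of all of them.

\section*{Introduction}

The membrane voltage of cortical neurons in awake animals lies far from threshold and undergoes large, skewed fluctuations~\cite{tan}. The underlying excitatory and inhibitory inputs are strongly correlated across nearby cells~\cite{okun}. Becker et al.\ showed that, without synchrony, the voltage variance of a conductance-based neuron disappears in every scaling limit with vanishing weights~\cite{becker24}. Becker, Baccelli and Taillefumier then computed all the voltage moments of a feedforward population driven by synchronous events, and found that weak synchrony also accounts for covariability and skewness~\cite{becker25}. In both works the events form a compound Poisson process chosen by the modeler. Their stable emergence in a network is stated as an open problem in~\cite{becker24}. The discussion in~\cite{becker25} points to an obstacle: correlations appear to be a finite-size effect, out of reach of scaling limits for conductance-based neurons.

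Several lines of work bear on this problem. Simulations by Zhu, Ocker and Rosenbaum indicate that recurrent conductance-based networks keep a voltage variance of order one when their external inputs are already correlated~\cite{zhu}. Networks can synchronize on their own through oscillations or macroscopic cascades, which classical theories describe by deterministic population equations~\cite{brunel,deville,delarue}. Partially synchronous events of random size have been studied in finite networks, under the name of multiple-firing events, by simulation and first-passage approximations~\cite{rangan,zhang}. Finally, a common noise is known to survive in the limit of neurons with additive interactions if the weights are redrawn at each spike from a centered law~\cite{erny} or a stable law~\cite{locherbach}; see~\cite{bally} for a recent general framework.

Here we ask whether random synchrony can survive in a conductance-based network with fixed, uniformly small weights and independent inputs. We use the logarithmic weight scaling that Sanzeni, Histed and Brunel proposed in order to obtain asynchronous activity in such networks~\cite{sanzeni}. Our network is fully connected, dominated by inhibition and driven by Gaussian fluctuations. Its synapses are instantaneous, with non-arithmetic weights and sequential delivery. We associate to each macroscopic state an explicit exponent $\alpha$ and prove three results. First, the asynchronous state has a sharp threshold at $\alpha=1$. Second, if $\alpha<1$ in all states where firing can occur, the network has a random scaling limit made of synchronous events and silent pauses. Third, this limit has a stationary regime with positive voltage variance, whose weak-drive moments match the formulas of~\cite{becker25}. To our knowledge, this is the first scaling limit of a recurrent conductance-based network in which random synchrony is proved to arise from independent inputs.

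Technically, the analysis rests on two exponentials. The number of neurons within a given distance of threshold grows exponentially with that distance. The probability that a sequence of excitatory and inhibitory spikes depolarizes them by that distance decays exponentially, at a rate familiar from queuing theory. Together these produce a power law. Kanazawa and Sornette used the same combination to derive power-law intensities for Hawkes processes with a prescribed exponential nonlinearity~\cite{kanazawa}. In our setting the exponential profile must be derived from the voltages, despite the depletion caused by earlier spikes, and the power law must be shown to control the macroscopic dynamics.

Our results take $N\to\infty$ on bounded time intervals, from Gaussian initial voltages, and only then let time grow. They do not describe the stationary law at fixed $N$. We return to this and to other limitations in the Discussion.

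\section*{Methods}

\subsection*{Recurrent conductance-based network}

We measure time in units of the membrane time constant. Between synaptic events, the voltages obey
\begin{equation}\label{eq:V}
\dd V_a=(\mu-V_a)\,\dd t+\sqrt{2\eps}\,\dd B_a,\qquad a=1,\dots,N,
\end{equation}
where the $B_a$ are independent Brownian motions. The threshold and the reversal potentials satisfy $\Vi<\VT<\Ve$.

Each neuron carries a fixed mark $(w_a,R_a)$. Its reversal potential $R_a\in\{\Ve,\Vi\}$ makes it excitatory or inhibitory, and $\eps w_a$ is the weight of its outgoing synapses. The marks are independent and identically distributed. Their law does not depend on $N$, and $w_a$ takes values in a compact subset of $(0,\infty)$. The delivery of a spike from neuron $a$ updates every voltage by the Marcus rule for instantaneous conductances~\cite{marcus,becker25}:
\begin{equation}\label{eq:marcus}
V\longmapsto V+(R_a-V)\left(1-e^{-\eps w_a}\right).
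\end{equation}

A neuron that is not refractory fires as soon as $V_a\ge\VT$. Its spike joins a queue, and it cannot fire again for a fixed refractory period $t_{\mathrm{ref}}>0$. Queued spikes are delivered one at a time, in zero time and in order of arrival, with ties broken by index. Each delivery may make further neurons fire. When the queue is empty, the neurons that fired are reset to $\Vi$, and all voltages resume Eq.~\eqref{eq:V}. We call such a busy period an \emph{event}. Its \emph{size} is its total conductance $W=\eps\sum w_a$, summed over the neurons that fired.

\subsection*{Scaling and standing assumptions}

Let $\bar\Phi$ be the standard Gaussian tail function. We fix $D>0$ and link $\eps$ to $N$ by
\begin{equation}\label{eq:scale}
N\,\bar\Phi\big(D/\sqrt\eps\big)=1,\qquad\text{so that}\qquad \eps\sim\frac{D^2}{2\log N}.
\end{equation}
Thus $D$ is the typical distance between the mean voltage and the largest voltage of $N$ uncoupled neurons. We set
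\[
\bar w=\Exp{w_1},\qquad R=\Exp{w_1R_1}/\bar w,\qquad \xi=w_1(R_1-\VT).
\]
Here $R$ is the reversal potential of a large event, and $\eps\xi$ is, to first order, a postsynaptic potential measured at threshold. We assume throughout that:
\begin{itemize}
\item[(A1)] Inhibition dominates and excitation is present: $R<\VT$ and $\Prob{\xi>0}>0$.
\item[(A2)] Firing is driven by fluctuations: $\mu<\VT<\mu+D$.
\item[(A3)] We have $\mu\ne R$, and $\xi$ is non-arithmetic, that is, not concentrated on any lattice $d\mathbb Z$.
\end{itemize}
With a single excitatory weight and a single inhibitory weight, the last condition says that the two values of $\xi$ have an irrational ratio.

\subsection*{Macroscopic state}

We describe the network by a pair $x^N=(m^N,q^N)$, where $m^N$ plays the role of the mean voltage and $\eps q^N$ that of the variance across neurons. Between events, $x^N$ follows the flow
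\[
\varphi_t(m,q)=\big(\mu+(m-\mu)e^{-t},\;1-(1-q)e^{-2t}\big).
\]
At each delivery, $m^N$ is updated by Eq.~\eqref{eq:marcus} and $q^N$ is multiplied by $e^{-2\eps w_a}$. An event of size $W$ with many spikes will act approximately as
\[
\psi_W(m,q)=\big(R+(m-R)e^{-W},\;qe^{-2W}\big).
\]
The most depolarized neurons lie near the \emph{edge} $H(m,q)=m+D\sqrt q$. With $\cI$ the closed interval between $\mu$ and $R$, we define the state space and its firing boundary by
\[
\cK=\{x\in\cI\times[0,1]:H(x)\le\VT\},\qquad \cB=\{x\in\cK:H(x)=\VT\}.
\]
The network starts from a state $x_0=(m_0,q_0)\in\cK$ with $q_0>0$. This means that $x^N$ starts at $x_0$ and that the initial voltages are independent Gaussians with mean $m_0$ and variance $\eps q_0$. The initial voltages, the marks and the Brownian motions are mutually independent.

Along the flow,
\begin{equation}\label{eq:Hdot}
\dot H=\mu+D/\sqrt q-H\ \ge\ \mu+D-H.
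\end{equation}
By (A2), the flow from any $x\in\cK$ therefore reaches $\cB$. We write $\zeta(x)$ for the time this takes and $\pi(x)=\varphi_{\zeta(x)}(x)$ for the point reached.

A constant recurrent conductance with reversal potential $R$ holds the state on the line $m=R+(\mu-R)q$. The \emph{asynchronous state} $x_*=(m_*,q_*)$ is the point of this line whose edge is at threshold:
\begin{equation}\label{eq:star}
m_*=R+(\mu-R)q_*,\qquad R+(\mu-R)q_*+D\sqrt{q_*}=\VT .
\end{equation}
The second equation is quadratic in $\sqrt{q_*}$. By (A1) and (A2), it has exactly one root in $(0,1)$.

\subsection*{Cram\'er--Lundberg exponent}

By (A1), $\Exp{\xi}<0$ and there is a unique $\theta>0$ such that $\Exp{e^{\theta\xi}}=1$. Let $S_k$ be a random walk started at zero with increments distributed as $\xi$. Because $\xi$ is bounded and non-arithmetic, the Lundberg inequality and the Cram\'er--Lundberg theorem~\cite[Ch.~XIII.5]{asmussen} give, for some $C_0>0$,
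\begin{equation}\label{eq:CL}
\Prob{\sup_k S_k>u}\le e^{-\theta u}\quad\text{for all }u,\qquad
\Prob{\sup_k S_k>u}\sim C_0e^{-\theta u}\quad\text{as }u\to\infty .
\end{equation}
We define the \emph{synchrony exponent} of a state $x=(m,q)$ by
\begin{equation}\label{eq:alpha}
\alpha(x)=\frac{\theta\sqrt q}{D}.
\end{equation}
The heuristic behind this definition is as follows. When $x\in\cB$, a depolarization by $\eps u$ brings about $e^{Du/\sqrt q}$ neurons to threshold. Successive deliveries achieve this depolarization with probability about $e^{-\theta u}$. An event should therefore contain more than $k$ spikes with probability about $k^{-\alpha(x)}$, and large events should dominate when $\alpha(x)<1$.

\section*{Results}

\subsection*{A sharp threshold for the asynchronous state}

Our first result decides whether the asynchronous state survives in large networks. It is proved in S5 Appendix, using the estimates of S1--S4 Appendices.

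\begin{theorem}\label{th:1}
Assume (A1)--(A3), start the network from $x_*$, and fix $T>0$. Let $W^N_{\max}$ be the largest size of an event in $[0,T]$.
\begin{itemize}
\item[(i)] If $\alpha(x_*)>1$, then $W^N_{\max}\to0$ and $\sup_{t\le T}|x^N(t)-x_*|\to0$ in probability.
\item[(ii)] If $\alpha(x_*)<1$, then $\displaystyle\lim_{\delta\to0}\liminf_{N\to\infty}\Prob{W^N_{\max}>\delta}=1$.
\end{itemize}
\end{theorem}

In case (ii), events of size of order one appear in every time window $[0,T]$, however short, although each synaptic weight tends to zero. A description in terms of mean conductances misses this transition. As S5 Appendix shows, the deterministic dynamics that hold the edge at threshold are linearly stable at $x_*$ on both sides of it. Moreover, multiplying all the $w_a$ by a common factor leaves those dynamics unchanged, while it divides $\alpha$ by that factor.

\subsection*{The synchronous scaling limit}

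We next describe what replaces the asynchronous state, under the condition
\begin{equation}\label{eq:S}
\max_{x\in\cB}\alpha(x)<1 .
\end{equation}
This holds whenever $\theta<D$, which amounts to
\begin{equation}\label{eq:simple}
\Exp{\xi}<0<\log\Exp{e^{D\xi}} .
\end{equation}
In words, inhibition wins on average and excitation wins on exponential average. These are strict inequalities, so no balance or critical tuning is involved.

The limit is built from a Poisson point process $\{(\ell_i,v_i)\}$ on $(0,\infty)^2$ with intensity $v^{-2}\,\dd\ell\,\dd v$. The variable $\ell$ is a clock that runs only on the firing boundary. The boundary state $A_\ell\in\cB$ and the physical time $\tau_\ell$ solve
\begin{equation}\label{eq:limit}
A_\ell=\pi(x_0)+\sum_{\ell_i\le\ell}\big[\pi(\psi_{W_i}A_{\ell_i-})-A_{\ell_i-}\big],\qquad
\tau_\ell=\zeta(x_0)+\sum_{\ell_i\le\ell}\zeta(\psi_{W_i}A_{\ell_i-}),
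\end{equation}
where $W_i=v_i^{1/\alpha(A_{\ell_i-})}$. Thus, per unit of $\ell$, event sizes have the stable intensity $\alpha W^{-1-\alpha}\,\dd W$, with $\alpha$ evaluated at the current state. Event $i$ occurs at time $t_i=\tau_{\ell_i-}$ and is followed by a silent pause. We set
\[
x(t)=\varphi_t(x_0)\ \text{ on }[0,\tau_0),\qquad
x(t)=\varphi_{t-t_i}(\psi_{W_i}A_{\ell_i-})\ \text{ on }[t_i,\tau_{\ell_i}).
\]
These intervals cover almost every time. We write $x(t)=(m(t),q(t))$.

To measure spiking correlation, we use the empirical form of the coefficient in~\cite[Eq.~(8)]{becker24}. If the events in $[0,T]$ contain $k_1,k_2,\dots$ spikes, we let
\[
\rho^N_T=\frac{\sum_jk_j(k_j-1)}{(N-1)\sum_jk_j}.
\]

\begin{theorem}\label{th:2}
Assume (A1)--(A3) and \eqref{eq:S}. Then Eq.~\eqref{eq:limit} has a unique solution, and $\tau_\ell\to\infty$. As $N\to\infty$:
\begin{itemize}
\item[(i)] $x^N$ converges in law to $x$ in $L^2_{\mathrm{loc}}([0,\infty))$. Jointly, the point process of event times and sizes converges in law to $\{(t_i,W_i)\}$, for the vague topology on $[0,\infty)\times(0,\infty)$.
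\item[(ii)] For each fixed neuron $a$ and each $T$, $\sup_{t\le T}|V_a(t)-m^N(t)|\to0$ in probability.
\item[(iii)] For all $T>\zeta(x_0)$ outside a countable set,
\[
N\eps\,\rho^N_T\ \longrightarrow\ \frac{\sum_{t_i\le T}W_i^2}{\bar w\sum_{t_i\le T}W_i}\in(0,\infty)\quad\text{in law.}
\]
\end{itemize}
\end{theorem}

The proof is in S6 Appendix. By (i) and (ii), any finite set of neurons follows one and the same random voltage $m$. Propagation of chaos therefore fails, although the inputs are independent. By (iii), the spiking correlation is of order $\log N/N$. This is the scale at which the product of input number, weight and correlation is of order one, and it is this product that sets the voltage variance in the small-weight formulas of~\cite{becker24,becker25}. The network reaches that scale by itself.

\subsection*{Stationary voltage variance and skewness}

Our last result, proved in S7 Appendix, shows that the synchrony is sustained. It also gives the voltage moments when the edge barely reaches threshold. We measure the drive by
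\[
\Delta=\max(\mu,R)+D-\VT>0 .
\]

\begin{theorem}\label{th:3}
Assume (A1)--(A3) and \eqref{eq:S}.
\begin{itemize}
\item[(i)] For every bounded measurable $f$, the average $T^{-1}\int_0^Tf(x(t))\,\dd t$ converges almost surely to a constant $\langle f\rangle$ that does not depend on $x_0$. Events with $W>1$ occur at a deterministic asymptotic rate $b\in(0,\infty)$. The central moments $M_k=\langle(m-\langle m\rangle)^k\rangle$ satisfy $M_2>0$.
\item[(ii)] Let $\mu$ and the law of the marks vary within these assumptions, so that $\Delta\to0$ and $\theta/D\to\alpha_0\in(0,1)$. Then $b\to0$ and, for each $k\ge2$,
\begin{equation}\label{eq:mom}
M_k\sim\frac{b\,I_k}{k}\,(R-\mu)^k,\qquad I_k=\int_0^\infty\big(1-e^{-W}\big)^k\,\alpha_0W^{-1-\alpha_0}\,\dd W .
\end{equation}
In particular, the skewness $M_3/M_2^{3/2}$ diverges like $b^{-1/2}$, with the sign of $R-\mu$.
\end{itemize}
\end{theorem}

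By Theorem~\ref{th:2}, the empirical voltage variance of a neuron and the empirical covariance of two neurons both tend to $M_2$ when $N\to\infty$ and then $T\to\infty$.

Eq.~\eqref{eq:mom} links the recurrent network to the feedforward theory. Suppose that events with reversal potential $R$ arrive as a Poisson process with size intensity $\nu(\dd W)$. The variance formula of~\cite{becker25} then reads
\[
M_2=\frac{(R-\langle m\rangle)^2\int(1-e^{-W})^2\,\nu(\dd W)}{2+\int(1-e^{-2W})\,\nu(\dd W)} .
\]
For $\nu(\dd W)=b\,\alpha_0W^{-1-\alpha_0}\,\dd W$, this agrees with Eq.~\eqref{eq:mom} to leading order in $b$. The same holds for the third moment.

Positive skewness in an inhibition-dominated network is an effect of conductances. When $\mu<R<\VT$, an event pulls every voltage toward $R$. It lowers the edge, which ends the firing, and at the same time it raises the typical voltage. If $D<\VT-\Vi$, the limit in part (ii) can be taken with $\mu<R$, so arbitrarily large positive skewness occurs.

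\section*{Discussion}

\subsection*{Synchrony in a scaling limit}

The loss of variability established in~\cite{becker24} concerns inputs without synchrony. Theorem~\ref{th:1} shows that a recurrent network need not stay in that class. When $\alpha<1$, a run of order $\log(1/\eps)$ favorable spikes recruits of order $1/\eps$ neurons. Such runs are rare, but they are frequent enough to supply essentially all the recurrent conductance. The randomness of single spikes thus reaches the macroscopic scale, and it can be studied in a scaling limit.

\subsection*{Biophysical relevance}

Three features of the limit are derived rather than assumed. The typical neuron stays at a distance of order one from threshold. Excitation and inhibition arrive together, in a fixed proportion. Finally, the size of an event, together with the state it starts from, determines the pause that follows. The first two features are seen in cortex~\cite{tan,okun}. The third resembles the relation between the amplitude of a hippocampal gamma cycle and the interval to the next one~\cite{atallah}. It also distinguishes this mechanism from Poisson synchrony, in which sizes and intervals are independent.

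Condition \eqref{eq:simple} does not call for unusual synapses. For $N=10^4$ and $\sqrt\eps=1\,$mV, Eq.~\eqref{eq:scale} gives $D\simeq3.7\,$mV. Suppose that $80\%$ of the neurons are excitatory, and that postsynaptic potentials at threshold are near $0.1\,$mV and $-0.7\,$mV. Then $\theta/D\simeq0.4$. This is only an order of magnitude, since we prove no rate of convergence and $\eps$ decreases slowly with $N$.

\subsection*{Modeling limitations}

Full connectivity makes the limiting voltage correlation equal to one, above the measured values. Sparse connectivity or faulty transmission would give each neuron its own random walk, and our proof does not cover either. We also rely on instantaneous synapses with sequential delivery. The proof applies to any deterministic service order that ignores the marks of the waiting spikes. Other ways of resolving simultaneous excitation and inhibition can give other limits~\cite{song}.

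On a bounded time interval, a given neuron fires with vanishing probability. The correlation $\rho_T^N$ is therefore a population statistic, and we say nothing about interspike intervals. At fixed $N$ and over very long times, rare events much larger than those in the limit may dominate the spike counts. Positive skewness is proved only at weak drive, which forces $R-\mu$ to be small. Lastly, we do not treat the critical case $\alpha(x_*)=1$, and we do not identify the general limit when $\alpha$ crosses one along $\cB$.

\section*{Supporting information}

We write $n=1/\eps$, $\lambda=D\sqrt n$, $L=\lceil\log^3n\rceil$ and $h=\eta\log n$, where $\eta\in(0,1/2)$ is chosen later. Positive constants $c,C$ do not depend on $N$ and may change from line to line. ``With high probability'' means with probability tending to one, and $N$ is always taken large. We drop the superscript $N$ in S1--S5 Appendices.

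\paragraph*{S1 Appendix.}
{\bf Reduction to independent processes.}
We first study the network in which each neuron fires at most once. Lemma~\ref{lem:anat} will show that it has the same spikes as the original network over the period of interest.

Let $\tilde V_a$ solve Eqs.~\eqref{eq:V} and \eqref{eq:marcus} without reset. Define a clock $s$ and processes $U_a$ by
\[
s(t)=\int_0^t\frac{\dd t'}{q(t')},\qquad \tilde V_a(t)=m(t)+\sqrt{\eps q(t)}\;U_a(s(t)).
\]
Deliveries leave $U_a$ unchanged, and between events $\dd U_a=-U_a\,\dd t/q+\sqrt{2/q}\,\dd B_a$. By L\'evy's characterization, the martingales $\int q^{-1/2}\dd B_a$, read in the clock $s$, are independent Brownian motions. They are also independent of the marks and the initial voltages. Hence the $U_a$ are independent, stationary, standard Ornstein--Uhlenbeck processes, independent of the marks.

Given the $U_a$, the dynamics use a neuron's mark only when its spike is delivered. The marks listed in order of delivery are therefore independent and identically distributed, and independent of the $U_a$. From now on we index marks in this order and put $S_k=\xi_1+\dots+\xi_k$. Everything that precedes delivery $k+1$ is measurable with respect to the $\sigma$-field $\mathcal F_k$ generated by the $U_a$ and the first $k$ marks.

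Let $Z(t)$ be the total size of the events up to time $t$. Integrating $\dd\log q$ gives
\begin{equation}\label{eq:clock}
s(t)=t+Z(t)+\tfrac12\log\big(q(t)/q_0\big).
\end{equation}
The \emph{early phase} ends at time $\log n$, or at the end of the first event that brings the spike count to $n\log n$ or more, whichever comes first. By Eq.~\eqref{eq:clock}, $s\le\log^2n$ during this phase. Also $\dd s\ge\dd t$, since $q\le1$.

Define the gap $G$, the level $y$ and the sets $\cN(s,y)$ by
\[
G=n(H-\VT),\qquad y=DG/\sqrt q,\qquad \cN(s,y)=\{a:U_a(s)\ge\lambda-y/\lambda\}.
\]
Then $\tilde V_a\ge\VT$ if and only if $a\in\cN(s,y)$ for the current values of $s$ and $y$. A delivery acts on $H$ by Eq.~\eqref{eq:marcus}. It therefore acts on $G$ by an increasing map of the form
\begin{equation}\label{eq:step}
G\longmapsto G+\xi_k+O\big(\eps(1+|G|)\big).
\end{equation}
Since $H$ is bounded, each delivery changes $G$ by at most $C$.

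\begin{lemma}\label{lem:good}
Fix $K\ge1$. With high probability, the following hold, with $s$ and $s'$ ranging over $[0,\log^2n]$.
\begin{itemize}
\item[(a)] $\bigcup_s\cN(s,-2\log n)$ is empty, and $\bigcup_s\cN(s,-2h)$ has at most $Ln^{1-2\eta}$ elements.
\item[(b)] $|\cN(s,y)|=(1+o(1))e^y$, uniformly in $s$ and in $h/4\le y\le K\log n$.
\item[(c)] $\cN(s,K\log n)$ and $\cN(s',K\log n)$ are disjoint whenever $|s-s'|\ge L/n$.
\item[(d)] Over any $k$ consecutive indices up to $n^{K+2}$, the sums of $\xi_i$, of $w_i$ and of $w_i(R_i-R)$ differ from their means by at most $\sqrt k\log n$.
\item[(e)] $S_{j+k}-S_j\le(1+\eta)\theta^{-1}\log n$ for all $j\le n\log n$ and $k\le2L$.
\end{itemize}
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:scale}, $\Exp{|\cN(s,y)|}=(1+o(1))e^y$ uniformly for $|y|\le C\log n$.

(a) Suppose that $U_a$ reaches a height $l\in[0,2\lambda]$ during an interval of length $1/n$. By the strong Markov property, it is above $l$ at the end of the interval with probability at least $\bar\Phi(l/\sqrt n)\ge\bar\Phi(2D)$. So $\bigcup_s\cN(s,y)$ has expected size at most $Ce^yn\log^2n$. Markov's inequality gives both claims.

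(b) Take a grid of mesh $n^{-4}$ in $s$. A given $U_a$ oscillates by more than $1/n$ in a given cell with probability at most $Ce^{-cn^2}$. As $N\le e^{Cn}$, with high probability this happens for no neuron and no cell. An oscillation of $1/n$ corresponds to a change of $\lambda/n=o(1)$ in $y$, so it suffices to consider grid times. Each count is binomial with mean at least $cn^{\eta/4}$. By the Chernoff bound, its relative error exceeds $n^{-\eta/16}$ with probability at most $2e^{-cn^{\eta/8}}$. A union bound over grid times and over a grid of mesh $1/\log n$ in $y$ gives (b), by monotonicity in $y$.

(c) Let $l=\lambda-(K\log n+1)/\lambda$. Consider grid times at distance at least $L/(2n)$, and put $r=e^{-|s-s'|}$. The expected number of neurons above $l$ at both times is at most
\[
N\,\Prob{U_1(s)+U_1(s')\ge2l}=N\bar\Phi\Big(l\sqrt{2/(1+r)}\Big)\le N\bar\Phi(l)\,e^{-l^2(1-r)/4}\le Cn^Ke^{-cL}.
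\]
The number of pairs of grid times is polynomial in $n$, so (c) follows.

Finally, (d) follows from Hoeffding's inequality and (e) from the first part of Eq.~\eqref{eq:CL}, each with a union bound.
\end{proof}

We refer to (a)--(e) as the \emph{good conditions}. Let $\bar m$ follow the same dynamics as $m$, with every $R_i$ replaced by $R$. If $m$ and $\bar m$ agree at some instant, then $k$ deliveries later
\[
m-\bar m=\sum_i\chi_i(R_i-R)(1-e^{-\eps w_i}),
\]
where the discount factors $\chi_i\in(0,1]$ are nondecreasing in $i$. Summation by parts and (d) give
\begin{equation}\label{eq:mbar}
|m-\bar m|\le C\big(\eps\sqrt k\log n+\eps^2k\big).
\end{equation}
Started from $m_0$, the process $\bar m$ stays in $\cI$. So $m$ stays within $o(1)$ of $\cI$ for the first $2n\log n$ deliveries. Since $\cI$ lies strictly below $\VT$, Eq.~\eqref{eq:Hdot} provides a constant $c_0>0$, depending only on the model parameters, such that during that period
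\begin{equation}\label{eq:strip}
|H-\VT|\le c_0\quad\Longrightarrow\quad \sqrt q\ge c_0\ \text{ and }\ c_0\le\dot H\le1/c_0 .
\end{equation}
Moreover $\dot H>0$ whenever $H\le\VT+c_0$. We now fix $K=1+2D/(c_0\theta)$.

\paragraph*{S2 Appendix.}
{\bf Anatomy of an event.}
Call an event \emph{major} if the level exceeds $h$ during it, and \emph{minor} otherwise.

\begin{lemma}\label{lem:anat}
Under the good conditions, the following hold throughout the early phase.
\begin{itemize}
\item[(i)] The level never exceeds $K\log n$. Every event starts at a level in $[-2\log n,\,h/2]$.
\item[(ii)] Consider an event that starts after $j$ deliveries, in state $x$ and at level $y_0$. After $k$ of its deliveries, the level is
\[
y_0+\frac{\theta}{\alpha(x)}(S_{j+k}-S_j)+o(1)\ \text{ if }k\le2L,\qquad\text{and at most }-cL\ \text{ if }k\ge L .
\]
\item[(iii)] A minor event has at most $2n^\eta$ spikes. A major event with maximal level $y_{\max}$ has $(1+o(1))e^{y_{\max}}$ spikes.
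\item[(iv)] No neuron fires twice in the original network.
\end{itemize}
\end{lemma}

\begin{proof}
The initial level is at most zero. Let $t_*$ be the first instant of the early phase, if any, at which the level is at least $h/2$ between events or at the end of an event. We work up to $t_*$, and then show that no such instant exists.

\emph{Step 1: the level within an event.} By (a), an event starts with $y_0\ge-2\log n$. Since also $y_0\le h/2$, it starts with $G=O(\log n)$, and hence with $\sqrt q\ge c_0$. Over $2L$ deliveries, $q$ changes by a factor $1+O(\eps L)$, and the errors in Eq.~\eqref{eq:step} add up to $O(\eps L^2)$. As $D/\sqrt q=\theta/\alpha(x)$, this proves the first formula in (ii). By (e), the level stays below $K\log n$ during these deliveries.

By (d), any $L$ consecutive increments sum to at most $-cL$. Since the delivery maps are increasing, $L$ consecutive deliveries take any gap $G\le(K/D)\log n$ below $-cL/2$. Induction on $k$ gives the second statement in (ii) for all indices covered by (d). Up to that point, only neurons of $\cN(s,K\log n)$ can fire. There are at most $2n^K$ of them by (b), so the event ends before the range of (d) is exhausted. In particular, the level is at most $K\log n$ up to $t_*$.

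\emph{Step 2: few recent spikes.} Consider an instant up to $t_*$, between events or at the start or end of one, at which $y\ge-2\log n$. We claim that fewer than $L^2$ spikes were delivered in the preceding $L/n$ units of time.

Suppose otherwise, and go backward through the last $L^2$ deliveries. The final gap is $O(\log n)$, and each delivery changes it by at most $C$. By Eq.~\eqref{eq:strip}, the flow changes it by at most $L/c_0$ in total as long as $|G|\le c_0n$. Hence $|G|\le CL^2$ throughout this stretch. The gap at the beginning of the stretch is at most $(K/D)\log n$. By Eq.~\eqref{eq:step} and (d), the final gap is then at most
\[
C\log n-cL^2+CL+O(\eps L^4).
\]
This contradicts $y\ge-2\log n$.

\emph{Step 3: little depletion.} At an instant as in Step 2, take a neuron of $\cN(s,K\log n)$ whose spike has already been delivered. When it fired, at clock time $s'$, it belonged to $\cN(s',K\log n)$. By (c), it fired within the last $L/n$ units of time. By Step 2, there are fewer than $L^2$ such neurons.

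At $t_*$, every neuron of $\cN(s,h/3)$ would have had its spike delivered. By (b), there are more than $L^2$ of them. So $t_*$ does not exist, and (i) and (ii) are proved. The neurons that fire in an event are exactly those of $\cN(s,y_{\max})$ that had not fired before. Since $L^2=o(e^h)$, statement (iii) follows from (b).

\emph{Step 4: resets.} The two networks have the same spikes until some neuron fires twice. At the end of the event in which $a$ first fires, $V_a=\Vi\le\tilde V_a$, because Eq.~\eqref{eq:marcus} preserves $[\Vi,\infty)$. The dynamics then preserve this order. A second spike would thus require $\tilde V_a\ge\VT$ at least $t_{\mathrm{ref}}>L/n$ later. This is excluded by (i) and (c).
\end{proof}

Consider a major event with $k$ spikes and size $W$, starting in state $x$. Since $k\ge n^\eta/2$, condition (d) and Eq.~\eqref{eq:mbar} show that
\begin{equation}\label{eq:major}
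W=(1+o(1))\,\eps\bar wk,\qquad\text{and the event ends in state }\ \psi_Wx+o(W).
\end{equation}
These errors are uniform over the early major events.

\paragraph*{S3 Appendix.}
{\bf Minor events are negligible.}
For a stopping time $i$ of $(\mathcal F_k)$, put $S^*(i)=\max_{0\le k\le L}(S_{i+k}-S_i)$. This variable is independent of $\mathcal F_i$. A walk with increments $\xi$ is positive at some step beyond $L$ with probability at most $Ce^{-cL}$. Therefore $S^*(i)$ satisfies the bound in Eq.~\eqref{eq:CL}. It also satisfies the asymptotic relation there, uniformly as $u\to\infty$ with $u\le C\log n$.

\begin{lemma}\label{lem:minor}
Let $\gamma\in(0,1)$ and $\eta(2+4\theta/D)<1-\gamma$. With high probability, the early minor events that are preceded by fewer than $\lceil n^\gamma\rceil$ major events contain at most $n^{1-\eta/2}$ spikes in total.
\end{lemma}

\begin{proof}
Each event that starts below level $-2h$ is triggered by a different neuron of $\bigcup_s\cN(s,-2h)$. By (a), there are at most $Ln^{1-2\eta}$ such events.

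Among the other early events, select \emph{trials} as follows. The first such event is a trial. If a trial starts after $j_r$ deliveries, the next trial is the first such event that starts after at least $j_r+L$ deliveries. The $j_r$ are stopping times. Say that trial $r$ succeeds if $S^*(j_r)>4h/D$. After padding the sequence with independent copies, the outcomes are independent, with a common success probability $p\ge cn^{-4\theta\eta/D}$.

A trial starts with $G\ge-2h/D$. The flow only increases $G$, and the delivery maps are increasing. Suppose that trial $r$ succeeds and is not the last one, so that its $L$ deliveries are early. By Eq.~\eqref{eq:step}, the gap exceeds $2h/D-o(1)$ at one of them, and then $y\ge DG>h$. So a major event starts at a delivery count in $[j_r,j_r+L)$. Different trials give different major events.

Let $r_0=\lceil3n^\gamma/p\rceil$. With high probability, the first $r_0$ outcomes include more than $\lceil n^\gamma\rceil$ successes. In that case, at most $r_0$ trials are preceded by fewer than $\lceil n^\gamma\rceil$ major events. Each trial accounts for at most $L$ events that start at a level of at least $-2h$. By Lemma~\ref{lem:anat}(iii), the number of spikes to be bounded is at most
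\[
2n^\eta\big(Lr_0+Ln^{1-2\eta}\big)\le CLn^{1-\eta}\le n^{1-\eta/2}.\qedhere
\]
\end{proof}

\paragraph*{S4 Appendix.}
{\bf Poisson limit of the major events.}
Fix $\gamma$ and $\eta$ as in Lemma~\ref{lem:minor}, and fix $\beta\in(1,1/\gamma)$. List the early major events in order. For the $j$-th one, let $x_j$ be its starting state and put $\alpha_j=\alpha(x_j)$. Let $i_j$ be the delivery count at which its level first exceeds $h$, and let $y_j$ be the level at that point. Put $S_j^*=S^*(i_j)$.

Cut the list just before the first $j$ that violates one of the conditions
\[
\alpha_j\le\gamma,\qquad \alpha_j\ge\theta c_0/D,\qquad y_j\le h+C_1,\qquad i_{j-1}+L\le i_j\le2n\log n,
\]
where $C_1=1+(D/c_0)\|\xi\|_\infty$ and $i_0=-L$. By Lemma~\ref{lem:anat}, only the first of these can fail under the good conditions. After the list ends, continue it with fictitious entries that have $\alpha_j=\gamma$, $y_j=h$, and independent copies of $S^*(0)$ as $S_j^*$. By construction, $S_j^*$ is independent of $(\alpha_j,y_j)$ and of all earlier entries. We write $\mathbb P_j$ and $\mathbb E_j$ for conditioning on these. Define
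\[
d_j=C_0\big(\eps\bar we^{y_j}\big)^{\alpha_j},\qquad \ell_j=d_1+\dots+d_j,\qquad v_j=\frac{d_j}{C_0}\,e^{\theta S_j^*}.
\]

Under the good conditions, a major event passes level $h$ within $L$ deliveries and lasts for more than $2L$ deliveries. By Lemma~\ref{lem:anat}(ii), its maximal level is $y_j+\theta S_j^*/\alpha_j+o(1)$. By Lemma~\ref{lem:anat}(iii) and Eq.~\eqref{eq:major}, the size of each real listed event is then
\begin{equation}\label{eq:Wv}
W_j=(1+o(1))\,v_j^{1/\alpha_j}.
\end{equation}

\begin{lemma}\label{lem:poisson}
The points $(\ell_j,v_j)$ converge in law to a Poisson process with intensity $v^{-2}\,\dd\ell\,\dd v$ on $[0,\infty)\times(0,\infty]$. For each $\Lambda>0$, the number of $j$ with $\ell_j\le\Lambda$ is $o(n^\gamma)$, and
\begin{equation}\label{eq:small}
\Exp{\sum_{\ell_j\le\Lambda}v_j^\beta\,\mathbf 1_{\{v_j\le\delta\}}}\le C\Lambda\,\delta^{\beta-1}\qquad\text{for }0<\delta\le1 .
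\end{equation}
\end{lemma}

\begin{proof}
We have $cn^{-\gamma(1-\eta)}\le d_j\le n^{-c}$, which gives the bound on the number of points. By Eq.~\eqref{eq:CL},
\[
\mathbb P_j[v_j>v]\le\frac{d_j}{C_0v}\quad\text{for all }v>0,\qquad \mathbb P_j[v_j>v]=(1+o(1))\frac{d_j}{v}\quad\text{for fixed }v>0 .
\]
The error term is bounded deterministically and uniformly in $j$. Integrating the first bound against $\beta v^{\beta-1}\dd v$ on $(0,\delta]$ and summing over $j$ gives Eq.~\eqref{eq:small}.

The convergence follows by a standard argument for dependent arrays~\cite{durrett}. Let $f\ge0$ be continuous with compact support in $[0,\infty)\times(0,\infty]$. The second estimate gives
\[
-\log\mathbb E_j\big[e^{-f(\ell_j,v_j)}\big]=d_j\Big(\int\big(1-e^{-f(\ell_j,v)}\big)v^{-2}\,\dd v+o(1)\Big).
\]
The left side vanishes once $\ell_j$ is beyond the support of $f$. Summing over the remaining $j$ gives a Riemann sum, which converges to $\iint(1-e^{-f})v^{-2}\dd v\,\dd\ell$ uniformly over outcomes. The product $\prod_je^{-f(\ell_j,v_j)}/\mathbb E_j[e^{-f(\ell_j,v_j)}]$ has mean one. Hence the Laplace functionals converge to that of the Poisson process.
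\end{proof}

\paragraph*{S5 Appendix.}
{\bf Proof of Theorem~\ref{th:1}.}
Start from $x_*$, assume the good conditions, and let $\delta>0$ be small. Consider an early time $t\le T$ up to which all events have size at most $\delta$. We first show that
\begin{equation}\label{eq:slide}
|x(t)-x_*|\le C_T\delta,\qquad |Z(t)-(1/q_*-1)t|\le C_T\delta ,
\end{equation}
with $C_T$ independent of $\delta$.

By Lemma~\ref{lem:anat}(i), $H\le\VT+o(1)$ always, and events start with $H\ge\VT-o(1)$. An event moves $H$ by at most $C\delta$, and the flow increases $H$. So $|H-\VT|\le C\delta$ up to time $t$, and $\sqrt q\ge c_0$.

Write $\bar m=R+(\mu-R)P$, where $P\in[0,1]$ starts at $q_*$. Between events $\dot P=1-P$, and a delivery multiplies $P$ and $\sqrt q$ by the same factor. Hence $u=P/\sqrt q$ is continuous and satisfies $\dot u=(\sqrt q-u)/q$. The bound on $H$ and Eq.~\eqref{eq:mbar} give
\[
\sqrt q\,\big((\mu-R)u+D\big)=\VT-R+O(\delta).
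\]
Thus $u$ stays in the interval defined by $0\le u\le1/c_0$ and $(\mu-R)u+D\ge(\VT-R)/2$, and
\[
\sqrt q=\Sigma(u)+O(\delta),\qquad \Sigma(u)=\frac{\VT-R}{(\mu-R)u+D}.
\]
The function $\Sigma$ is Lipschitz on that interval. By Eq.~\eqref{eq:star}, the initial value $u_*=\sqrt{q_*}$ satisfies $\Sigma(u_*)=u_*$. Therefore $|\dot u|\le C|u-u_*|+C\delta$. Gronwall's inequality bounds $u-u_*$, and with it the deviations of $q$, $P$ and $m$. This is the first part of Eq.~\eqref{eq:slide}. The second part follows from Eq.~\eqref{eq:clock}. In particular, only $O(n)$ spikes have been delivered, so the early phase cannot end by time $T$ without an event larger than $\delta$.

(i) Choose $\alpha'\in(1,\alpha(x_*))$, then $\eta$ with $\eta/2+(1+\eta)/\alpha'<1$. Take $\delta$ so small that $\alpha>\alpha'$ within distance $C_T\delta$ of $x_*$. Consider an event in $[0,T]$ whose predecessors all have size at most $\delta$. By Eq.~\eqref{eq:slide}, Lemma~\ref{lem:anat}(ii) and (e),
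\[
y_{\max}\le\big(\eta/2+(1+\eta)/\alpha'\big)\log n+o(1).
\]
By Lemma~\ref{lem:anat}(iii), its size is $o(1)$, uniformly. By induction, this holds for every event in $[0,T]$. So Eq.~\eqref{eq:slide} holds on $[0,T]$ for every small $\delta$, which proves (i).

(ii) Choose $\gamma\in(\alpha(x_*),1)$, and choose $\eta$ and $\beta$ as in S4 Appendix. Suppose that $W^N_{\max}\le\delta$, with $\delta$ small. By Eq.~\eqref{eq:slide}, $Z(T)\ge cT$, and every major event in $[0,T]$ is listed. By Eq.~\eqref{eq:Wv}, each of them has $v_j\le\delta':=(2\delta)^{\theta c_0/D}<1$.

Fix $\Lambda>0$. By Lemma~\ref{lem:poisson}, with probability tending to $1-e^{-\Lambda}$, some entry has $\ell_j\le\Lambda$ and $v_j>1$. All the major events in $[0,T]$ must precede that entry, so they have $\ell_j\le\Lambda$ and there are $o(n^\gamma)$ of them. Lemma~\ref{lem:minor} and Eq.~\eqref{eq:Wv} then give, with high probability,
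\[
cT\le Z(T)\le o(1)+2\sum_{\ell_j\le\Lambda}v_j^\beta\,\mathbf 1_{\{v_j\le\delta'\}}.
\]
By Eq.~\eqref{eq:small} and Markov's inequality,
\[
\limsup_{N\to\infty}\Prob{W^N_{\max}\le\delta}\le e^{-\Lambda}+C\Lambda(\delta')^{\beta-1}/T .
\]
Letting $\delta\to0$ and then $\Lambda\to\infty$ proves (ii). \qed

\medskip
The deterministic dynamics mentioned after Theorem~\ref{th:1} are $\dot u=(\Sigma(u)-u)/\Sigma(u)^2$. Their linearization at $u_*$ has the sign of $-(2(\mu-R)u_*+D)$. This is negative, because the quadratic in Eq.~\eqref{eq:star} crosses $\VT$ upward at its simple root $u_*$.

\paragraph*{S6 Appendix.}
{\bf Proof of Theorem~\ref{th:2}.}
Choose $\gamma<1$ larger than $\max_\cB\alpha$, and choose $\eta$ and $\beta$ as in S4 Appendix.

\emph{Step 1: regularity.} For a small $r>0$, let
\[
\cK'=\{(m,q):\operatorname{dist}(m,\cI)\le r,\ 0\le q\le1,\ H\le\VT+r\},\qquad \cB'=\{x\in\cK':H\ge\VT-r\}.
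\]
The maps $\psi_W$ preserve $\cK'$. On $\cB'$ we have $q\ge c$ and $c\le\alpha\le\gamma$. Extend $\zeta$ and $\pi$ to $\cK'$ by following the flow to the curve $H=\VT$, for a short negative time if $H>\VT$. The flow is affine in $(m,q)$, and it crosses this curve transversally at points with $q>0$. By the implicit function theorem, $\zeta$ and $\pi$ are smooth on the compact set $\cK'$, and hence Lipschitz.

For $x\in\cB'$, define
\[
F(x,W)=\big(\pi(\psi_Wx)-\pi(x),\ \zeta(\psi_Wx)-\zeta(x)\big),\qquad f(x,v)=F\big(x,v^{1/\alpha(x)}\big).
\]
The function $F$ is smooth in $(x,e^{-W})\in\cB'\times[0,1]$ and vanishes at $W=0$. For $W=v^{1/\alpha}$, the derivative of $e^{-W}$ with respect to $\alpha$ is $e^{-W}W\log W/\alpha$. This is bounded, and it is $O(v^\beta)$ for $v\le1$ because $\beta<1/\gamma$. So, with $g(v)=C\min(1,v^\beta)$,
\begin{equation}\label{eq:lip}
|f(x,v)|\le g(v),\qquad |f(x,v)-f(x',v)|\le g(v)\,|x-x'|\qquad\text{for }x,x'\in\cB' .
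\end{equation}

\emph{Step 2: the limit equation.} Eq.~\eqref{eq:limit} reads
\[
(A_\ell,\tau_\ell)=(\pi(x_0),\zeta(x_0))+\sum_{\ell_i\le\ell}f(A_{\ell_i-},v_i).
\]
Since $\beta>1$, the sum $\sum_{\ell_i\le\Lambda}g(v_i)$ has finite mean. Keeping only the points with $v_i>\delta$ gives a finite recursion on $[0,\Lambda]$, whose first component stays in $\cB$. By Eq.~\eqref{eq:lip} and Gronwall's inequality, this recursion differs from any finer truncation, and from any solution, by at most
\begin{equation}\label{eq:gron}
\Big(\sum_{\ell_i\le\Lambda}g(v_i)\mathbf 1_{\{v_i\le\delta\}}\Big)\exp\Big(\sum_{\ell_i\le\Lambda}g(v_i)\Big).
\end{equation}
Letting $\delta\to0$ gives existence and uniqueness. An event with $W>1$ lowers the edge to at most $R+(\VT-R)/e$, so its pause lasts at least $c$. Hence $\tau_\ell\to\infty$. As $\tau$ increases only by jumps, the pauses cover almost every time after $\tau_0$.

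\emph{Step 3: the network follows the same recursion.} Fix $\Lambda$. Consider the real listed events with $\ell_j\le\Lambda$, together with all the early minor events that precede the next major event. With high probability, these minor events contain at most $n^{1-\eta/2}$ spikes, by Lemmas~\ref{lem:minor} and~\ref{lem:poisson}. By Eq.~\eqref{eq:Wv} and Lemma~\ref{lem:poisson}, the sums $\sum W_j$ and $\sum g(v_j)$ are bounded in probability. So the spike count over this period is $O(n)$ in probability, and $x^N$ stays in $\cK'$, within $o(1)$ of $\cK$.

The pair
\[
Q(t)=\big(\pi(x^N(t)),\ t+\zeta(x^N(t))\big)
\]
is constant between events, and each delivery changes it by $O(\eps)$. Let $(A_j^N,\tau_j^N)$ be its value just after the $j$-th major event, with $(A^N_0,\tau^N_0)=(\pi(x_0),\zeta(x_0))$. By Eqs.~\eqref{eq:major} and \eqref{eq:Wv}, that event changes $Q$ by $f(x_j,v_j)+o(W_j)$.

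Let $n_j$ be the number of spikes in the minor events between major events $j-1$ and $j$. By Lemma~\ref{lem:anat}(i), $|x_j-\pi(x_j)|\le C\eps\log n$. Hence $|x_j-A^N_{j-1}|\le C\eps(\log n+n_j)$. With Eq.~\eqref{eq:lip}, we obtain
\begin{equation}\label{eq:rec}
(A_j^N,\tau_j^N)=(A_{j-1}^N,\tau_{j-1}^N)+f(A^N_{j-1},v_j)+r_j,
\end{equation}
where, with high probability,
\[
\sum_j|r_j|\le C\eps\big(n^\gamma\log n+n^{1-\eta/2}\big)+o(1)\sum_jW_j .
\]
The right side tends to zero in probability.

In particular, the second coordinate of $Q$ is bounded in probability over the period considered, and so is the elapsed time. With high probability, neither time $\log n$ nor spike count $n\log n$ is reached during this period. The list is not cut either, since events start in $\cB'$. So, with high probability, no entry with $\ell_j\le\Lambda$ is fictitious.

\emph{Step 4: convergence.} Remove from Eq.~\eqref{eq:rec} the errors and the terms with $v_j\le\delta$. The resulting change is bounded as in Eq.~\eqref{eq:gron}, with $\sum|r_j|$ added to the first factor. By Eq.~\eqref{eq:small}, it tends to zero in probability when $N\to\infty$ and then $\delta\to0$. The truncated recursion is a continuous function of the finite ordered list of the remaining $v_j$, and that list converges in law by Lemma~\ref{lem:poisson}. Consequently, for each $\delta_0>0$, the finite list
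\[
\big(\tau^N_{j-1},\,A^N_{j-1},\,W_j,\,\tau_j^N\big),\qquad \ell_j\le\Lambda,\quad v_j>\delta_0,
\]
converges in law to its counterpart for Eq.~\eqref{eq:limit}, jointly with the last value of $\tau_j^N$ with $\ell_j\le\Lambda$.

Event $j$ occurs at time $\tau^N_{j-1}+o(1)$ and leaves the network in state $\psi_{W_j}A^N_{j-1}+o(1)$. No further event occurs before the level is back at $-2\log n$. So $x^N$ follows the flow until time $\tau_j^N-o(1)$. Likewise, it follows the flow from $x_0$ until time $\zeta(x_0)-o(1)$. Thus $x^N$ converges to $x$ on the initial interval and on the pauses with $v_i>\delta_0$.

The other pauses before $\tau_\Lambda$ have total length at most $\sum g(v_i)\mathbf 1_{\{v_i\le\delta_0\}}$, which vanishes with $\delta_0$. The total size of the omitted events is negligible in the same limit, by Eq.~\eqref{eq:small} and Lemma~\ref{lem:minor}. All states are bounded, and $\Prob{\tau_\Lambda>T}\to1$ as $\Lambda\to\infty$. This proves (i). It also shows that $[0,T]$ lies in the early phase with high probability.

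For (ii), note that $\sup_{s\le\log^2n}|U_a(s)|\le n^{1/4}$ with high probability. By Lemma~\ref{lem:anat}(i), neuron $a$ then does not fire in $[0,T]$, and $|V_a-m^N|\le n^{-1/4}$.

For (iii), exclude the countably many $T$ that are event times of the limit with positive probability. By (i) and the bound on omitted events, the sums of $W$ and of $W^2$ over $[0,T]$ converge jointly. The limits are positive for $T>\zeta(x_0)$, since events accumulate at $\tau_0$ from the right. By Eq.~\eqref{eq:major}, a major event has $(1+o(1))W/(\eps\bar w)$ spikes. Minor events contribute $o(n)$ to $\sum k_j$ and $o(n^2)$ to $\sum k_j^2$. Substituting in the definition of $\rho_T^N$ proves (iii). \qed

\paragraph*{S7 Appendix.}
{\bf Proof of Theorem~\ref{th:3}.}
The limit process is defined for every $x_0\in\cK$, including states with $q_0=0$. We use the coordinate $P=(m-R)/(\mu-R)\in[0,1]$. The flow multiplies $1-P$ by $e^{-t}$ and $1-q$ by $e^{-2t}$. An event maps $(P,q)$ to $(YP,Y^2q)$, where $Y=e^{-W}$. Any closed set preserved by the flow and by events is preserved by the limit process, because it is preserved by the truncations of S6 Appendix.

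(i) Call an event \emph{large} if $W>1$, that is, if $v>1$. Large events form a Poisson process of rate one in the clock $\ell$. Cut the trajectory at the end of the pause that follows each large event. The boundary states at the cuts form a Markov chain. We show that it satisfies Doeblin's condition.

The pause after a large event lasts at least $c$, so $P\ge c$ at each cut. Hence $q\le C_2P$ there, for a fixed $C_2\ge2$. Events preserve this inequality. So does the flow, because the derivative of $C_2P-q$ equals $C_2-2+q\ge0$ where $q=C_2P$. As $q\ge c$ on $\cB$, there is $c_1>0$ such that $P\ge c_1$ just before the next large event.

The quantity $J=(1-q)/(1-P)^2$ is constant along the flow and identifies the flow line. It therefore determines the next boundary state. After the large event,
\[
J=J(Y)=\frac{1-Y^2q}{(1-YP)^2},\qquad J(0)=1,\qquad J'(0)=2P\in[2c_1,2].
\]
The second derivative is uniformly bounded for $Y\le1/e$. So there is $Y_0\in(0,1/e)$ such that $c_1\le J'\le3$ on $[0,Y_0]$, for all the states concerned. Given the state, $W$ has density $\alpha W^{-1-\alpha}$ on $(1,\infty)$. The density of $Y$ is thus uniformly bounded below on $[c_1Y_0/6,\,Y_0]$. It follows that the law of $J$ dominates a fixed multiple of Lebesgue measure on $[1+c_1Y_0/2,\,1+c_1Y_0]$. This is Doeblin's condition.

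The law of each piece of trajectory between two cuts depends on the past only through the endpoint of the previous piece. The pieces therefore form a uniformly ergodic Markov chain. Such a chain obeys the strong law of large numbers for integrable functions, from every initial state~\cite[Thms.~16.0.2 and 17.0.1]{meyn}. The duration of a piece is at least $c$, and its mean is bounded by Eq.~\eqref{eq:lip}. Applying the strong law to the duration and to the integral of $f$ over a piece gives the constants $b$ and $\langle f\rangle$. It also gives $\ell/\tau_\ell\to b$.

Just after a large event, $P\le1/e$. For a time at least $c$, it then increases at a speed bounded below. So each piece contributes at least a fixed positive amount to $\int(m-\langle m\rangle)^2\dd t$. Hence $M_2>0$.

(ii) Put $z=1-P=(m-\mu)/(R-\mu)$. By (i), we may start from $x_0=(R,0)$, where $z^2\le1-q$. This inequality is equivalent to $q\le2P-P^2$, and it is preserved by the flow and by events. On $\cB$ we have $1-\sqrt q=(m+D-\VT)/D\le\Delta/D$. Every event therefore starts with
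\[
1-q\le2\Delta/D,\qquad z\le\sqrt{2\Delta/D},\qquad \alpha=\alpha_0+o(1).
\]
After a large event, $1-q\ge1-e^{-2}$. The following pause thus lasts at least $\frac12\log\big((1-e^{-2})D/(2\Delta)\big)$. This tends to infinity, so $b\to0$.

During a pause, $z^k$ decays at rate $k$. The process $A$ moves only by summable jumps, each made of an event and its pause. Adding up these contributions gives, for every $k\ge1$,
\[
k\int_0^{\tau_\ell}z(t)^k\,\dd t=\sum_{\ell_i\le\ell}\Big[\big(z_i+(1-z_i)(1-Y_i)\big)^k-z_i^k\Big]+O(1),
\]
where $z_i$ is the value of $z$ just before event $i$. Each summand equals $(1-Y_i)^k+O\big(\sqrt\Delta\,(1-Y_i)\big)$. The compensator of the sum therefore grows at rate $I_k+o(1)$ per unit of $\ell$, uniformly in the state. The compensated sum is a martingale whose predictable quadratic variation grows at a bounded rate, so it is almost surely $o(\ell)$. Dividing by $\tau_\ell$ and letting $\ell\to\infty$ yields
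\[
k\langle z^k\rangle=b\,\big(I_k+o(1)\big).
\]
For $k\ge2$, the $k$-th central moment of $z$ differs from $\langle z^k\rangle$ by $O(b^2)$. Multiplying by $(R-\mu)^k$ gives Eq.~\eqref{eq:mom}, and the statement on skewness follows. \qed

\end{document}
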